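# On the Value Guarantees of AIXI for Arbitrary Universal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** AIXI, the agent that acts optimally for a universal prior, is the standard model of Bayesian reinforcement learning in computable environments. Hutter (2001) asked for bounds on its value, and Leike and Hutter (2015) showed that its behavior depends heavily on the choice of prior. In an environment of Kolmogorov complexity $K$, the standard argument guarantees only a $2^{-K}$ fraction of the optimal value. We determine the worst-case long-run value of discounted AIXI in three classes of deterministic environments, and the rates hold for every universal prior. The value is $2^{-K+O(\log K)}$ if reward may be out of reach for a finite time. It is $1/K$, up to logarithmic factors, if reward is always within reach. In binary sequence prediction, it tends to zero more slowly than any computable rate. For stochastic environments, we prove a finite-time reward bound that improves exponentially on the standard one.

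## 1 Introduction

A learner that prefers simple hypotheses can predict any computable sequence well. Solomonoff's predictor makes $O(K)$ errors on a sequence of complexity $K$, and a change of the universal machine affects only the constants.

To carry this principle over to decision making, Hutter (2000, 2005) introduced AIXI, which maximizes expected reward under a universal mixture of environments. He called value bounds for this agent, both in general and for special environments, "the major theoretical challenge" of the theory (Hutter, 2001).

Later results were mostly negative. AIXI is not asymptotically optimal (Orseau, 2010, 2013), and a badly chosen prior makes it fail in very simple environments (Leike and Hutter, 2015). These results leave two questions open. For a fixed prior, how does the guaranteed value decay with the complexity of the environment? And can a well-chosen, "natural" prior improve this decay?

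**Contributions** We answer both questions for geometric discounting and deterministic environments of complexity at most $k$. For every universal prior, the worst-case long-run value is as follows.

| Environments | Lower bound | Upper bound |
|---|---|---|
| Reward eventually within reach | $c\,2^{-k}$ (standard) | $2^{-k+O(\log k)}$ |
| Reward always within reach | $c/(k\log^2k)$ | $C\log^3k/k$ |
| Binary sequence prediction | slower decay than any computable rate | tends to $0$ |

We then turn to arbitrary computable stochastic environments. Let $\ell=K+\log(1/\beta)+2$. With probability $1-\beta$, AIXI collects reward at least $n/(C\ell\log^2\ell)-C\ell^2$ in its first $n$ rounds, for as long as reward stays within reach. The standard argument gives a rate of order $2^{-\ell}$. We also show that the rate $1/\ell$ is optimal up to logarithmic factors.

The improved lower bounds use the fact that a universal prior also dominates environments built from the prior itself. Such environments retain a large posterior weight even when the true environment has a tiny one.

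## 2 Related Work

**Guarantees for AIXI** AIXI learns the value of its own policy, and with horizon one it makes finitely many errors on a computable sequence (Hutter, 2000, 2005). These results use only that the prior dominates the true environment. Recent work studies embedded and approximate variants of the agent (Wyeth and Hutter, 2025; Suwandi, 2026). We analyze the unmodified discounted agent, for which we know of no earlier guarantee that is polynomial in $K$.

**Failures of AIXI** Orseau (2010, 2013) waits until the agent stops exploring and then alters the environment off its trajectory; see also Lattimore and Hutter (2011). Our upper bounds are quantitative versions of this argument. Leike and Hutter (2015) fix an environment and construct a bad prior, whereas we fix an arbitrary prior and vary the environment. We borrow their device of an environment that imitates the prior until some event occurs, and use it to prove positive results. Proposition 5.2 is an instance of incomplete learning in Bayesian bandits (Rothschild, 1974).

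**Added Exploration** Asymptotic optimality can be recovered by changing the agent (Leike et al., 2016; Cohen et al., 2019). We instead measure the exploration that a universal prior already induces. Our proof repeatedly restores weight to a mixture of hypotheses, in the spirit of expert tracking (Herbster and Warmuth, 1998). The additional difficulty is that the weights must be lower semicomputable.

**Performative Prediction** Predictions can change the outcomes they predict (Perdomo et al., 2020). Our sequence prediction problem has no such effect, but AIXI considers it possible and plans for it. Theorem 4.3 measures the cost of that belief.

## 3 Model

We now describe the agent, the classes of environments, and the performance measures.

### 3.1 General Reinforcement Learning Framework

**Interaction** The action set $\mathcal A\supseteq\{0,1\}$ and the percept set $\mathcal E$ are finite. Each percept $e$ has a rational reward $r(e)\in[0,1]$, and there are percepts $\mathbf 0,\mathbf 1$ with rewards $0,1$. In round $t$, the agent plays $a_t$ and receives $e_t$, with reward $r_t=r(e_t)$. The history is $h_t=a_1e_1\dots a_te_t$, and $h_0=\varnothing$. We fix a rational discount $\gamma\in(0,1)$ and set $\theta=1-\gamma$. Logarithms are binary.

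An *environment* $\mu$ is given by transition probabilities $\mu(e\mid h,a)$ that are computable to any precision. We write $\mu(h)$ for their product along $h$, and $K(\mu)$ for the length of a shortest prefix-free program computing them. For an integer $n$, $K(n)$ is its prefix complexity (Li and Vitányi, 2008).

**Prior** A *semimeasure* is a map $\nu$ from histories to $[0,1]$ with $\sum_e\nu(hae)\le\nu(h)$ for all $h,a$. A *universal prior* is a lower semicomputable (l.s.c.) semimeasure $\xi$ that dominates every l.s.c. semimeasure up to a constant factor. This covers all the usual choices of universal machine and l.s.c. mixture weights.

If semimeasures $\nu_i$ and summable weights $w_i$ are uniformly l.s.c., then domination of their mixture gives one constant $c>0$ with

$$\xi\ge c\,w_i\nu_i\quad\text{for all }i.\tag{1}$$

In particular, $\xi\ge c\,2^{-K(\mu)}\mu$ for every environment $\mu$.

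**Agent** For a semimeasure $\nu$, let $V_\nu$ be the solution with $0\le V_\nu\le\nu$ of

$$V_\nu(h)=\max_a\sum_e\big[\theta r(e)\nu(hae)+\gamma V_\nu(hae)\big].\tag{2}$$

This is the optimal value of Leike and Hutter (2015), multiplied by $\nu(h)$. It is monotone and positively homogeneous in $\nu$. *AIXI* is any deterministic policy that selects a maximizer in (2) for $\nu=\xi$.

Throughout, we fix an arbitrary universal prior and an arbitrary such policy. Constants $c,C>0$ may depend on $\xi$, $\gamma$, the alphabets, the machine defining $K$, and the parameter $\varepsilon$ below.

Along the trajectory of AIXI, we define the believed, optimal, and realized values

$$u_t=\frac{V_\xi(h_t)}{\xi(h_t)},\qquad v_t^*=\frac{V_\mu(h_t)}{\mu(h_t)},\qquad v_t=\theta\sum_{s\ge1}\gamma^{s-1}r_{t+s}.$$

**Lemma 3.1** (Proof in Appendix B.1). *On every history generated by AIXI, for all $t\ge0$ and $L\ge1$,*

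$$u_t\le\theta\sum_{s=1}^L\gamma^{s-1}r_{t+s}+\gamma^L+1-\frac{\xi(h_{t+L})}{\xi(h_t)}.$$

Thus, whenever AIXI expects reward and does not receive it, the prior loses mass.

### 3.2 Classes of Environments

No agent can earn reward once it is out of reach, so we restrict the optimal value. Fix $\varepsilon\in(0,\gamma]$. We consider three nested classes of deterministic environments.

- **Eventually trap-free** ($\mathrm{ev}$): $\liminf_t v_t^*\ge\varepsilon$ along the trajectory of AIXI.
- **Trap-free** ($\mathrm{tf}$): $V_\mu(h)\ge\varepsilon\mu(h)$ for every history $h$.
- **Sequence prediction** ($\mathrm{seq}$), defined for $\mathcal A=\{0,1\}$: for some computable binary sequence $z$, the percept is $\mathbf 1$ if $a_t=z_t$ and $\mathbf 0$ otherwise.

### 3.3 Measuring the Performance of AIXI

**Long-Run Value** For a class $\mathcal C$, we study

$$W_{\mathcal C}(k)=\min\Big\{\liminf_{t\to\infty}v_t\;:\;\mu\in\mathcal C,\ K(\mu)\le k\Big\}.$$

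**Cumulative Reward** In a stochastic environment, long stretches without reward can occur by chance. There we study $\sum_{t\le n}r_t$ instead.

## 4 Deterministic Model

This section treats the three classes, from the largest to the smallest.

### 4.1 Eventually Trap-Free Environments

**Proposition 4.1** (Proof in Appendix B.4). *For all large $k$,*

$$c\,2^{-k}\le W_{\mathrm{ev}}(k)\le2^{-k+C\log k}.$$

**Discussion** The lower bound is the standard domination argument. For the upper bound, the environment punishes every departure from a poor routine until AIXI stops departing, and would reward the next departure. It only needs to know the *number* of departures, so $k$ bits let it outlast about $2^k$ of them.

### 4.2 Trap-Free Environments

**Theorem 4.2** (Proof in Appendix B.5). *For all large $k$,*

$$\frac{c}{k\log^2k}\le W_{\mathrm{tf}}(k)\le\frac{C\log^3k}{k}.$$

**Comparison with the Previous Case** A trap-free environment cannot punish every action. To defeat an attempt at exploration, it must know which actions the agent will try. This costs bits for each attempt, so only about $k$ attempts can be defeated.

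**Discussion** The lower bound shows that every universal prior induces that many attempts. We construct environments that imitate $\xi$ until the agent has visibly performed badly for the $i$-th time. They then switch to a mixture of hypotheses under which reward is within reach. The agent can keep expecting little only if this mixture loses weight, and each such loss increases the share of the true environment in the next mixture.

### 4.3 Sequence Prediction

Let $K^\uparrow(k)=\min_{n\ge k}K(n)$, an inverse of the busy beaver function.

**Theorem 4.3** (Proof in Appendix B.6). *Let $\mathcal A=\{0,1\}$.*

1. *For every large $d$, there is an eventually constant sequence on which the fraction of correct predictions of AIXI converges to $1/d$. Moreover, $W_{\mathrm{seq}}(k)\to0$.*
2. *For all large $k$, $W_{\mathrm{seq}}(k)\ge c\,2^{-4K^\uparrow(k)}$. Hence, for every computable, nondecreasing, unbounded $G:\mathbb N\to\mathbb N$, we have $W_{\mathrm{seq}}(k)\ge1/G(k)$ for all large $k$.*

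**Comparison with Solomonoff's Predictor** Solomonoff's predictor is eventually always correct on a computable sequence. By part 1, no universal prior gives discounted AIXI this property, however small $\gamma$ is.

**Discussion** By part 2, severe failures require sequences of enormous complexity. The reason is that a wrong binary prediction reveals the correct one. The prior can therefore postpone exploration until all remaining candidate sequences agree on the next symbol.

## 5 Stochastic Model

We now allow arbitrary computable environments and any fixed $\varepsilon\in(0,1]$.

**Theorem 5.1** (Proof in Appendix B.7). *Let $\mu$ be any environment, $\beta\in(0,1)$, and $\ell=K(\mu)+\log(1/\beta)+2$. With probability at least $1-\beta$, every $n$ with $\min_{t\le n}v_t^*\ge\varepsilon$ satisfies*

$$\sum_{t=1}^nr_t\ge\frac{n}{C\ell\log^2\ell}-C\ell^2.$$

**Comparison with the Standard Bound** Domination gives $u_t\ge c\,2^{-K(\mu)}v_t^*\,\mu(h_t)/\xi(h_t)$. By Ville's inequality, the last ratio stays above $\beta$ with probability $1-\beta$. This yields a believed value of order $2^{-\ell}$. In Theorem 5.1, both the rate and the time needed to reach it are polynomial in $\ell$.

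**Proposition 5.2** (Proof in Appendix B.8). *For every large $\ell$, there is a Bernoulli bandit $\mu$ with $K(\mu)=O(\log\ell)$ and $v_t^*\equiv1/2$ in which, with probability at least $2^{-\ell}$, the average reward of AIXI converges to a limit of at most $C\log^3\ell/\ell$.*

So the dependence of the rate on $\ell$ is optimal up to logarithmic factors, again for every prior.

## 6 Discussion and Future Work

The choice of prior can ruin AIXI in a particular environment, but it cannot change the rates in Sections 4 and 5. In this sense AIXI satisfies an invariance theorem, and the search for a natural universal machine cannot improve these rates. Two examples illustrate the results.

**Case study: forecasting** A forecaster is paid for correct predictions of a sequence that it cannot influence. After a suitable finite prefix, it believes that a fixed pattern of wrong predictions is the price of its occasional rewards. It then follows the pattern forever, although the sequence has become constant.

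**Case study: sparse rewards** An agent moves in a stochastic maze in which the goal can always be reached within a fixed number of steps with a fixed probability. Theorem 5.1 shows that, for every universal prior, AIXI reaches the goal within $O(\ell^3\log^2\ell)$ steps with probability $1-\beta$.

**Limitations and future work** The guarantees are weak in absolute terms: in a trap-free environment, even uniformly random actions earn constant average reward. Our upper bounds show that this weakness belongs to AIXI itself. The constants depend on the prior, as they must by Leike and Hutter (2015). Proposition 5.2 proves tightness in the combined parameter $\ell$. We do not determine the dependence of the *average* reward on $K$ alone at constant confidence. Non-geometric discounting also remains open.

## Impact Statement

This work concerns an incomputable agent and has no direct application. It may inform discussions of reward-maximizing systems that use AIXI as a model.

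# Supplementary Material

- Appendix A states two lemmas that are used in several proofs.
- Appendix B contains all proofs.

## A Additional Results

Write $X_t=\xi(h_t)/\mu(h_t)$. When AIXI acts in $\mu$, the ratio $\nu(h_t)/\mu(h_t)$ is a nonnegative supermartingale for every semimeasure $\nu$. We use optional stopping in the following form: if $Y$ is a nonnegative supermartingale and $\sigma\le\tau$ are stopping times, then $\mathbb E[Y_\tau\mathbb 1\{\tau<\infty\}\mid\mathcal F_\sigma]\le Y_\sigma$ on $\{\sigma<\infty\}$.

### A.1 Alarms

An *alarm rule* is a family of sets $S(\ell,\delta)$ of nonempty histories, decidable uniformly in the integer $\ell$ and the rational $\delta>0$. Let $\tau_0=0$, and let $\tau_i$ be the $i$-th time $t$ with $h_t\in S(\ell,\delta)$. *Phase $i$* is the interval $[\tau_i,\tau_{i+1})$. It is *justified* if it contains a time $t$ with $u_t\le4\delta$.

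**Lemma A.1** (Proof in Appendix B.2). *For every alarm rule and every $\varepsilon>0$, there are integers $C_0,\ell_0$ with the following property. Let $\mu$ be any environment, let $\ell\ge\max(\ell_0,2K(\mu))$ be a power of two, and let $\delta=1/(C_0\ell\log^2\ell)$. Then $\xi\ge2^{-\ell}\mu$, and*

$$\Pr\Big(\tau_\ell<\infty,\ \min_{t\le\tau_\ell}v_t^*\ge\varepsilon,\ \text{phases }0,\dots,\ell-1\text{ are justified}\Big)\le4^{-\ell}.$$

### A.2 A Training Environment

The deterministic environment $T_d$ starts in *normal mode*. In this mode, it prescribes action $1$ in rounds divisible by $d$ and action $0$ in all other rounds. Playing the prescribed action $1$ gives the percept $\mathbf 1$, and playing the prescribed action $0$ gives $\mathbf 0$.

Any other action in normal mode is a *violation*. The round of the violation and the next $2d-1$ rounds are *penalty rounds*, in which every action gives $\mathbf 0$. Normal mode then resumes.

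**Lemma A.2** (Proof in Appendix B.3). *For all large $d$, AIXI commits $N\le Cd^2\gamma^{-d}$ violations in $T_d$. Its average reward converges to $1/d$, and $\liminf_tv_t\le\gamma^{d-1}$.*

## B Proofs

### B.1 Proof of Lemma 3.1

The action $a_{t+1}$ attains the maximum in (2). Each term with $e\ne e_{t+1}$ is at most $\xi(h_ta_{t+1}e)$, and these terms sum to at most $\xi(h_t)-\xi(h_{t+1})$. Hence

$$V_\xi(h_t)\le\theta r_{t+1}\xi(h_{t+1})+\gamma V_\xi(h_{t+1})+\xi(h_t)-\xi(h_{t+1}).$$

Iterate $L$ times, use $V_\xi\le\xi$ and the fact that $\xi(h_t)$ is nonincreasing, and divide by $\xi(h_t)$. ∎

### B.2 Proof of Lemma A.1

**Step 1: Hypotheses.** Enumerate the partial computable maps from pairs $(h,a)$ to rational probability vectors on $\mathcal E$. Let $\mu_n(h)$ be the product of the probabilities that the $n$-th map assigns along $h$, or $0$ if a required computation does not halt. These are uniformly l.s.c. semimeasures. Once $\mu_n(h)$ is seen to be positive, its value is known exactly.

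The value of uniformly random actions is

$$U_\nu(h)=\theta\sum_{m\ge1}\gamma^{m-1}|\mathcal A|^{-m}\sum_{a_1e_1\dots a_me_m}r(e_m)\,\nu(ha_1e_1\dots a_me_m).$$

It is linear in $\nu$, l.s.c. when $\nu$ is, and at most $V_\nu(h)$.

Fix $D$ with $\gamma^D\le\varepsilon/2$ and a rational $\eta$ with $0<\eta<\varepsilon|\mathcal A|^{-D}/4$. Call $n$ *certified at $h$* if $\mu_n(h)>0$ and $U_{\mu_n}(g)>\eta\mu_n(g)$ for every prefix $g$ of $h$, including $h$. This property is computably enumerable and passes to prefixes. Let $\mu_n^\circ(h)$ equal $\mu_n(h)$ if $n$ is certified at $h$, and $0$ otherwise. The $\mu_n^\circ$ are uniformly l.s.c. semimeasures, and

$$U_{\mu_n}\ge\eta\mu_n^\circ.\tag{3}$$

Round the transition probabilities of $\mu$ upward to sufficiently close rationals and normalize. This gives an index $n^*$ with $K(n^*)\le K(\mu)+O(1)$ and

$$\mu_{n^*}(e\mid h,a)\ge(1-2^{-|h|-2})\,\mu(e\mid h,a),$$

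where $|h|$ is the number of rounds in $h$. The product of these factors over all lengths is at least $1/2$. Thus $\mu_{n^*}\ge\mu/2$, and the same holds for probabilities conditional on any history.

If $v_t^*\ge\varepsilon$, an optimal policy for $\mu$ collects value at least $\varepsilon/2$ in the next $D$ rounds. Therefore $U_{\mu_{n^*}}(h_t)\ge(\varepsilon/4)|\mathcal A|^{-D}\mu_{n^*}(h_t)$. So $n^*$ is certified at $h_t$ whenever $\min_{s\le t}v_s^*\ge\varepsilon$.

**Step 2: Capping.** Given uniformly l.s.c. numbers $y(n)\ge0$ and an l.s.c. number $q>0$, we can uniformly construct l.s.c. numbers $\operatorname{cap}(y,q)(n)\in[0,y(n)]$ with two properties. Their sum is at most $q$, and they equal $y(n)$ whenever $\sum_ny(n)<q$. To do so, enumerate $y$ as a stream of rational increments. Release the increments in order, each one as soon as the running total including it is seen to be below $q$.

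**Step 3: Mixture weights.** Fix integers $m,b\ge1$. Put $\ell=2^m$, $\delta=2^{-b}/(\ell m^2)$, $S=S(\ell,\delta)$, and $R=512$. We define l.s.c. weights $x(h,n)$ for $h\in S\cup\{\varnothing\}$, starting from $x(\varnothing,n)=\xi(\varnothing)2^{-K(n)}$.

For $h\in S$, let $g$ be its longest proper prefix in $S\cup\{\varnothing\}$, and let $y(n)=x(g,n)\mu_n^\circ(h)$. If $n$ is certified at $h$, set

$$x(h,n)=\frac1{\mu_n(h)}\sum_{j\ge0}2^{-j-1}\operatorname{cap}\big(R2^{-j}y,\ \xi(h)\big)(n).$$

Otherwise set $x(h,n)=0$. For all $h\in S\cup\{\varnothing\}$, we have

$$\sum_nx(h,n)\mu_n(h)\le\xi(h).\tag{4}$$

Let $Y=\sum_ny(n)$, and take the least $j\ge0$ with $R2^{-j}Y<\xi(h)$. The cap has no effect for this $j$, and $2^j\le\max(1,2RY/\xi(h))$. So every $n$ certified at $h$ satisfies

$$x(h,n)\ge x(g,n)\,\frac R2\,\max\Big(1,\frac{2RY}{\xi(h)}\Big)^{-2}.\tag{5}$$

**Step 4: Domination.** For $0\le i<\ell$, define $\nu_i(h)=\xi(h)$ if fewer than $i$ prefixes of $h$ lie in $S$. Otherwise, let $g$ be the $i$-th such prefix, with $g=\varnothing$ for $i=0$, and define

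$$\nu_i(h)=\sum_nx(g,n)\mu_n(h).$$

By (4), each $\nu_i$ is a semimeasure. The family is l.s.c. uniformly in $(m,b,i)$. By (1), $\xi\ge c\,\nu_i/(b^2m^2\ell)$, with $c$ independent of $(m,b,i)$.

For $t\ge\tau_i$, define the nonnegative supermartingale

$$Z_t^i=\sum_nx(h_{\tau_i},n)\frac{\mu_n^\circ(h_t)}{\mu(h_t)}.$$

Monotonicity of $V$, the bound $V\ge U$, and (3) give

$$u_t\ge\frac{c\eta}{b^2m^2\ell}\cdot\frac{Z_t^i}{X_t}.$$

Fix $b$ so that $4b^22^{-b}/(c\eta)\le1/(2R)$, and put $C_0=2^b$. Then, for $t\ge\tau_i$,

$$u_t\le4\delta\quad\Longrightarrow\quad2RZ_t^i\le X_t.\tag{6}$$

Choose $\ell_0$ so that $\ell\ge\max(\ell_0,2K(\mu))$ implies both $\xi\ge2^{-\ell}\mu$ and $x(\varnothing,n^*)\ge2^{1-\ell}$.

**Step 5: Counting phases.** Let $\rho_i$ be the minimum of $\tau_{i+1}$ and the first $t\ge\tau_i$ with $u_t\le4\delta$. On $\{\tau_\ell<\infty\}$, define, with $0/0=0$,

$$X_i'=\frac{X_{\rho_i}}{X_{\tau_i}},\qquad X_i''=\frac{X_{\tau_{i+1}}}{X_{\rho_i}},\qquad Z_i''=\frac{Z^i_{\tau_{i+1}}}{Z^i_{\rho_i}},\qquad J=\prod_{i<\ell}X_i'\max(X_i'',Z_i'').$$

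Bound each maximum by a sum and apply optional stopping successively along $\tau_0\le\rho_0\le\tau_1\le\dots\le\tau_\ell$. This gives $\mathbb E[J\,\mathbb 1\{\tau_\ell<\infty\}]\le2^\ell$.

Now suppose that the event in the lemma occurs. Then $n^*$ is certified up to time $\tau_\ell$, so $x_i:=x(h_{\tau_i},n^*)>0$ for all $i\le\ell$ by (5). Applying (6) at time $\rho_i$ gives

$$\max\Big(1,\frac{2RZ^i_{\tau_{i+1}}}{X_{\tau_{i+1}}}\Big)\le\max\Big(1,\frac{Z_i''}{X_i''}\Big)=\frac{X_i'\max(X_i'',Z_i'')}{X_i'X_i''}.$$

The left side is the maximum in (5) for $h=h_{\tau_{i+1}}$. The product of the right sides over $i<\ell$ is $JX_0/X_{\tau_\ell}\le J/X_{\tau_\ell}$. Hence

$$x_\ell\ge x_0(R/2)^\ell X_{\tau_\ell}^2/J^2.$$

On the other hand, (4) and $\mu_{n^*}\ge\mu/2$ give $x_\ell\le2X_{\tau_\ell}$. Therefore

$$J^2\ge\tfrac12x_0X_{\tau_\ell}(R/2)^\ell\ge(R/8)^\ell=64^\ell.$$

By Markov's inequality, the event has probability at most $2^\ell/8^\ell=4^{-\ell}$. ∎

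### B.3 Proof of Lemma A.2

By (1), $\xi\ge c\,d^{-2}T_d$. In normal mode, following the prescribed actions earns a reward within $d$ rounds. So $V_\xi(h_t)\ge c\,d^{-2}\theta\gamma^{d-1}$ whenever round $t+1$ starts in normal mode.

If round $t+1$ is a violation, Lemma 3.1 with $L=2d$ gives

$$\xi(h_t)-\xi(h_{t+2d})\ge c\,d^{-2}\theta\gamma^{d-1}-\gamma^{2d}\ge\tfrac c2\,d^{-2}\theta\gamma^d$$

for large $d$. Penalty intervals are disjoint, and $\xi(h_t)$ decreases by at most $1$ in total. This bounds $N$.

After the last penalty, rewards occur exactly in the rounds divisible by $d$. For large $t$ divisible by $d$, we get $v_t=\theta\gamma^{d-1}/(1-\gamma^d)\le\gamma^{d-1}$. ∎

### B.4 Proof of Proposition 4.1

**Lower bound.** Since $\mu(h_t)=1$ and $\xi\le1$, domination gives $u_t\ge c\,2^{-k}v_t^*$. The sequence $\xi(h_t)$ decreases to a positive limit. Letting $L\to\infty$ in Lemma 3.1 therefore gives $u_t\le v_t+o(1)$. Hence $\liminf v_t\ge c\,2^{-k}\varepsilon$.

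**Upper bound.** Let $N$ be as in Lemma A.2. Let $\mu$ act as $T_d$, except that it returns $\mathbf 1$ forever from the $(N+1)$-st violation on. AIXI has the same trajectory in $\mu$ as in $T_d$, and $v_t^*=1$ after its last penalty. The environment is determined by $d$ and $N$, so

$$K(\mu)\le d\log(1/\gamma)+C\log d.$$

Take the largest $d$ for which the right side is at most $k$. Then $\liminf v_t\le\gamma^{d-1}\le2^{-k+O(\log k)}$. ∎

### B.5 Proof of Theorem 4.2

**Lower bound.** Let $L$ be the least positive integer with $\gamma^L\le\delta$. Call a window $(t,t+L]$ *poor* if $\theta\sum_{s=1}^L\gamma^{s-1}r_{t+s}\le\delta$. Raise an alarm as soon as the rounds since the previous alarm contain $\lceil\ell/\delta\rceil$ disjoint poor windows. This is an alarm rule. Apply Lemma A.1 with the least power of two $\ell\ge\max(\ell_0,2k)$.

Suppose a completed phase is not justified. By Lemma 3.1, each of its poor windows multiplies $\xi$ by less than $1-2\delta$. At the end of the phase, $\xi(h_t)<e^{-2\ell}<2^{-\ell}$, which contradicts $\xi\ge2^{-\ell}\mu$. So all completed phases are justified.

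The trajectory is deterministic and $4^{-\ell}<1$, so Lemma A.1 gives $\tau_\ell=\infty$. There are therefore finitely many poor windows. Hence $\liminf v_t\ge\delta\ge c/(k\log^2k)$.

**Upper bound.** Let $\sigma$ be the string of all $2dN$ actions that AIXI plays in penalty rounds of $T_d$. Let $\mu$ act as $T_d$ while the actions played in penalty rounds form a prefix of $\sigma$. From the first round in which this fails, $\mu$ returns $\mathbf 1$ forever. AIXI has the same trajectory in $\mu$ as in $T_d$.

From any possible history at which this switch has not yet happened, an agent can cause it within two rounds. In a penalty round, it plays an action that does not continue $\sigma$. In normal mode, it first commits a violation. Thus $V_\mu\ge\gamma\mu\ge\varepsilon\mu$, and $\mu$ is trap-free.

The environment is determined by $d$ and $\sigma$, so $K(\mu)\le Cd^3\gamma^{-d}$. For the largest $d$ with $Cd^3\gamma^{-d}\le k$, we get $\liminf v_t\le\gamma^{d-1}=O(\log^3k/k)$. ∎

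### B.6 Proof of Theorem 4.3

**Part 1.** Run AIXI in $T_d$. Set $z_t=1-a_t$ in penalty rounds and $z_t=1$ in all other rounds. By Lemma A.2, $z$ is eventually constant, and hence computable. By induction on $t$, predicting $z$ produces the same trajectory as $T_d$. So the fraction of correct predictions converges to $1/d$, and $\liminf v_t\le\gamma^{d-1}$. Since $d$ is arbitrarily large and $W_{\mathrm{seq}}$ is nonincreasing, $W_{\mathrm{seq}}(k)\to0$.

**Part 2.** Fix integers $n,b\ge1$. Put $\delta=2^{-b}$, and let $L$ be the least integer with $\gamma^L\le\delta$. Divide time into blocks of $L$ rounds. A block is *dry* if all its percepts are $\mathbf 0$. A history is *aligned* if it consists of whole blocks.

*Step 1: A potential.* Let $q_j=4^{-n}(1-\delta)^{-j}$. For an aligned history $h$, define three counts:

- $D(h)$ is the number of dry blocks in $h$.
- $\lambda(h)$ is the number of $j\ge0$ with $\xi(h)>q_j$.
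- $N(h)$ is the number of programs of length at most $2n$ that print at least $|h|$ bits and whose output, together with the actions in $h$, produces the percepts in $h$.

Put $\Phi=D+\lambda+N$ and $B=2n/\delta+2^{2n+1}$. Then $\Phi(\varnothing)\le B$. If $\lambda(h)\ge1$, then

$$(1-\delta)\xi(h)\le q_{\lambda(h)-1}<\xi(h).\tag{7}$$

Both $\lambda$ and $N$ are l.s.c. and do not increase when a history is extended. Choose computable integer approximations $\lambda_s\uparrow\lambda$ and $N_s\uparrow N$ that also have this property, with $N_s$ counting the programs verified within $s$ steps. Put $\Phi_s=D+\lambda_s+N_s$.

*Step 2: Marks.* We enumerate a function $F$ on histories, initially zero. At stage $s$, consider every unmarked aligned $h$ with $|h|\le s$ such that

$$\Phi_s(g)\le B\quad\text{for all aligned prefixes }g\text{ of }h,\text{ including }h.\tag{8}$$

Look for an extension $h'$ of $h$ by one dry block with $\Phi_s(h')>B$, $\lambda_s(h')\ge1$, and $N_s(h')\ge1$. If such a *witness* exists, take the first one, and let $a$ be the opposite of the first action in its last block. *Mark* $h$ with $a$, and set

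$$F(ha\mathbf 1)=q_{\lambda_s(h')-1}<\xi(h).$$

Every program counted by $N_s(h')$ prints $a$ in position $|h|+1$.

We claim that if $h$ is marked with $a$, then no history with prefix $hae$, $e\ne\mathbf 1$, is ever marked. Such a mark would exhibit a program that is consistent with $h$ and does not print $a$ in position $|h|+1$. Let $s'$ be the later of the two marking stages. Then $N_{s'}(h)\ge N_s(h')+1$ and $\lambda_{s'}(h)\ge\lambda_s(h')$. Since $D(h)=D(h')-1$, we get $\Phi_{s'}(h)\ge\Phi_s(h')>B$. This contradicts (8) for the mark placed at stage $s'$.

*Step 3: A semimeasure.* Let $F_s$ be the finitely supported function built by stage $s$. Set $\nu_s=0$ on histories longer than all those in its support, and define by backward recursion

$$\nu_s(h)=\max\Big(F_s(h),\ \max_a\sum_e\nu_s(hae)\Big).$$

We show by backward induction that $\sum_e\nu_s(hae)\le\xi(h)$ for all $h,a$. The induction hypothesis gives $\nu_s(hae)\le\max(F_s(hae),\xi(hae))$.

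- If $h$ is not marked with $a$, then $F_s(hae)=0$ for all $e$, and the inequality follows because $\xi$ is a semimeasure.
- If $h$ is marked with $a$, then by the claim only the term $e=\mathbf 1$ is nonzero, and it is at most $\xi(h)$.

So $\nu=\sup_s\nu_s$ is a semimeasure with $\nu\ge F$, and it is l.s.c. uniformly in $(n,b)$. By (1), $\xi\ge wF$ with $w=c\,2^{-K(n)}b^{-2}$. Choose $b=2K(n)+b_0$, where the constant $b_0$ is large enough that $\theta w\ge4\delta$.

*Step 4: The trajectory of AIXI.* Let the prediction environment have complexity at most $k$, where $k$ is large, and let $n\ge k$. Then $\lambda\ge1$ and $N\ge1$ along the trajectory.

Suppose that $\Phi$ exceeds $B$ on the trajectory. Let $h^+$ be the first aligned history at which it does, and let $h$ be the preceding one. Since $\Phi(h)\le B<\Phi(h^+)$, the last block is dry and $\lambda(h^+)=\lambda(h)$.

Condition (8) holds for $h$ at every stage, and $h^+$ eventually qualifies as a witness. So $h$ is marked at some stage $s$, with some action $a$ and some witness $h'$. For this witness,

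$$\lambda_s(h')+N_s(h')\ge B-D(h)\ge\lambda(h)+N(h).$$

This forces $\lambda_s(h')=\lambda(h)$. By (7), $F(ha\mathbf 1)\ge\xi(h)/2$, and therefore

$$\frac{V_\xi(h)}{\xi(h)}\ge\frac{\theta\,\xi(ha\mathbf 1)}{\xi(h)}\ge\frac{\theta w}2\ge2\delta.$$

Lemma 3.1 and (7) now give $\xi(h^+)\le(1-\delta)\xi(h)\le q_{\lambda(h)-1}$. So $\lambda(h^+)<\lambda(h)$, a contradiction.

Thus at most $B$ blocks are dry. From some time on, a reward always arrives within $2L-1$ rounds, so

$$\liminf_tv_t\ge\theta\gamma^{2L-2}\ge\theta\delta^2=c\,2^{-4K(n)}.$$

Choosing the best $n\ge k$ proves the bound in terms of $K^\uparrow$.

*Step 5: Computable rates.* Let $H$ be computable, nondecreasing, and unbounded. The least $n$ with $H(n)>H(k)$ exceeds $k$ and is computable from $H(k)$. Hence $K^\uparrow(k)\le2\log H(k)+O(1)$ for large $k$. Taking $H=\lceil\log(G+2)\rceil$ gives $W_{\mathrm{seq}}(k)\ge c/H(k)^8\ge1/G(k)$ for large $k$. ∎

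### B.7 Proof of Theorem 5.1

Let $L=\lceil2\ell/(\theta^2\delta)\rceil$. Let $\tau_{i+1}$ be the first $t\ge\tau_i+L$ with

$$\sum_{s=\tau_i+1}^tr_s\le\delta(t-\tau_i).$$

This is an alarm rule. Replace $\ell$ by the least power of two that is at least $\max(\ell_0,8,2\ell)$, which changes it by a bounded factor. Take $\delta$ from Lemma A.1.

**Unjustified phases are unlikely.** Put $g_{s+1}=\theta r_{s+1}+\gamma u_{s+1}\in[0,1]$, and write $g(e)$ for its value when $e_{s+1}=e$. By (2),

$$\sum_e\xi(h_sa_{s+1}e)\,g(e)=\xi(h_s)u_s.$$

Let $\kappa=\theta(1-\theta/2)$. Since $\exp(-\theta g)\le1-\kappa g$ on $[0,1]$,

$$\sum_e\xi(h_sa_{s+1}e)\exp\big(\kappa u_s-\theta g(e)\big)\le\xi(h_s)\exp(\kappa u_s)(1-\kappa u_s)\le\xi(h_s).$$

So, for $t\ge\tau_i$, the process

$$M_t=X_t\exp\sum_{s=\tau_i}^{t-1}(\kappa u_s-\theta g_{s+1})$$

is a nonnegative supermartingale, and $\mathbb E[M_{\tau_{i+1}}\mathbb 1\{\tau_{i+1}<\infty\}]\le X_0\le1$.

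Because $\kappa-\theta\gamma=\theta^2/2$, the sum in the exponent equals

$$\theta^2\sum_{s=\tau_i}^{t-1}\Big(\frac{u_s}2-r_{s+1}\Big)+\theta\gamma(u_{\tau_i}-u_t).$$

If phase $i$ is completed and not justified, then at $t=\tau_{i+1}$ this is at least $\theta^2\delta L-1\ge2\ell-1$. Since $X_t\ge2^{-\ell}$, Markov's inequality bounds the probability of this event by $2^\ell\exp(1-2\ell)$.

**Conclusion.** Exclude these events for all $i<\ell$, together with the event of Lemma A.1. For $\ell\ge8$, their total probability is at most

$$\ell\,2^\ell\exp(1-2\ell)+4^{-\ell}\le2^{-\ell}\le\beta.$$

On the remaining event, $\min_{t\le n}v_t^*\ge\varepsilon$ implies $\tau_\ell>n$. The alarms then split the first $n$ rounds into at most $\ell$ pieces.

A piece of length $n'>L$ has reward greater than $\delta(n'-1)$, since no alarm was raised in its second-to-last round. So every piece has reward at least $\delta(n'-L)$. Summing over the pieces,

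$$\sum_{t\le n}r_t\ge\delta n-\ell\delta L\ge\delta n-3\ell^2/\theta^2.\qquad∎$$

### B.8 Proof of Proposition 5.2

Let $p=2^{-j}$, and let $L$ be the least integer with $\gamma^L\le p^2$, so that $L=O(j)$. Define a training environment $T$ as follows. In normal mode, action $0$ gives $\mathbf 1$ with probability $p$ and $\mathbf 0$ otherwise. Any other action is a violation. It starts $L$ penalty rounds with percept $\mathbf 0$, including the current round, after which normal mode resumes. By (1), $\xi\ge wT$ with $w=c/j^2$.

Run AIXI in $T$, and let $Y_t=\xi(h_t)/T(h_t)$. In normal mode, always playing $0$ has value $p$, so $u_tY_t\ge wp$. If round $t+1$ is a violation and $Y_t\le4$, then Lemma 3.1 and $T(h_{t+L})=T(h_t)$ give

$$Y_t-Y_{t+L}\ge wp-4\gamma^L\ge wp/2$$

for large $j$.

Treat each penalty interval as a single step, and stop when $Y$ exceeds $4$. Then $Y$ plus $wp/2$ times the number of violations is a nonnegative supermartingale that starts at a value of at most $1$. By Ville's inequality, the process is stopped with probability at most $1/4$. With probability at most $1/4$, more than $N=8/(wp)$ violations occur before it is stopped. So, with probability at least $1/2$, AIXI commits at most $N$ violations in total.

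Let $\mu$ be the bandit in which action $0$ gives $\mathbf 1$ with probability $p$, every other action gives $\mathbf 1$ with probability $1/2$, and the percept is $\mathbf 0$ otherwise. Let $E_n$ be the event that $T(h_n)>0$ and $h_n$ contains at most $N$ violations.

The two environments agree outside penalty rounds, and in a penalty round $\mu$ gives $\mathbf 0$ with probability at least $1/2$. Hence

$$\Pr\nolimits_\mu(E_n)\ge2^{-NL}\Pr\nolimits_T(E_n)\ge2^{-NL-1}.$$

The events $E_n$ decrease, so the same bound holds for their intersection. On the intersection, AIXI eventually plays only action $0$, and its average reward converges to $p$ almost surely.

Finally, $NL+1\le Cj^32^j$. Take the largest $j$ with $Cj^32^j\le\ell$. Then the probability is at least $2^{-\ell}$, $p=O(\log^3\ell/\ell)$, and $K(\mu)=O(\log\ell)$. ∎
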